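\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\OO}{\mathscr{O}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\LL}{\mathscr{L}_x}

\begin{document}

\title[Quantitative Fluctuations of Continuous-Time SGD via a Stopped Martingale]{Quantitative Fluctuations of Continuous-Time Stochastic Gradient Descent via a Stopped Martingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the Quantitative Central Limit Theorem ({\sc qclt}) of Bourguin, Dhama and Spiliopoulos for Stochastic Gradient Descent in Continuous Time ({\sc sgdct}). The error of the algorithm, multiplied by a power of time, is close to a martingale. Stopping this martingale when its quadratic variation reaches a prescribed level produces an exactly Gaussian variable, and It\^o's isometry bounds the cost of stopping. The proof is self-contained and uses only It\^o calculus. It also removes a technical hypothesis from the original theorem and, except at one critical learning rate, the logarithm from its bound. An example shows that the rate for small learning rates is attained.
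\end{abstract}

\maketitle

\section{Introduction}

Stochastic Gradient Descent in Continuous Time ({\sc sgdct}) fits a model to a stream of data while the stream is being observed \cite{SS17,SS20}. The data solve the stochastic differential equation ({\sc sde})
\begin{equation}\label{E:X}
dX_t=f^*(X_t)\,dt+\sigma\,dW_t
\end{equation}
on $\BR$, driven by a Brownian motion $W$. The constant $\sigma>0$ is given, and the drift $f^*$ is to be approximated within a family $f(\cdot,\theta)$, $\theta\in\BR$. Writing $\mu$ for the invariant law of $X$, the quality of the fit is measured by
\begin{equation*}
g(x,\theta)\triangleq\frac{|f(x,\theta)-f^*(x)|^2}{2\sigma^2},\qquad \bar g(\theta)\triangleq\int_\BR g(x,\theta)\,\mu(dx).
\end{equation*}
The algorithm produces estimates $\theta_t$ of the minimizer $\theta^*$ of $\bar g$.

Sirignano and Spiliopoulos \cite{SS20} showed that
\[
\mathsf F_t\triangleq\sqrt t\,(\theta_t-\theta^*)
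\]
has a Gaussian limit. Bourguin, Dhama and Spiliopoulos \cite[Theorem 2.8]{BDS26} then proved a Quantitative Central Limit Theorem ({\sc qclt}): the Wasserstein distance to the limit is at most of order $t^{-1/4}\log t$, with a slower power of $t$ for small learning rates. Their proof applies a second-order Poincar\'e inequality, and most of it consists of estimates on the first two Malliavin derivatives of $\theta_t$.

Our goal is to prove this {\sc qclt} without differentiating $\theta_t$ with respect to the noise. A Poisson equation shows that, for a suitable exponent $\lambda$, the process $t^\lambda(\theta_t-\theta^*)$ is close to a continuous martingale $M_t$. This decomposition comes from \cite{SS20}, and it is used in \cite[Section 8]{BDS26} to estimate the mean and variance of $\mathsf F_t$. We observe that it controls the whole law. Indeed, $M$ is exactly Gaussian at the moment its quadratic variation reaches a fixed level, so it is enough to estimate two first moments: that of the remainder and that of the error in the quadratic variation. One integral bounds both, and its behavior as $t\to\infty$ accounts for all the regimes of the theorem. Since the integrating factor $t^\lambda$ is deterministic, no exponential moments arise, and the upper bound on $g_{\theta\theta}$ in \cite[Assumption 2.7]{BDS26} is not needed.

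The tools we use are classical. Correcting a stochastic algorithm by the solution of a Poisson equation is a standard device; see \cite{BMP90}, and \cite{PV03} for Poisson equations of diffusions. Both Poisson equations below appear in \cite{SS20,BDS26}. The stopping argument is the Dambis--Dubins--Schwarz theorem \cite[Theorem 3.4.6]{KS91} at a single time. The resulting inequality is, up to a constant, the continuous case of \cite[Theorem 3.2]{Mou14}, where it is combined with a corrector to study random walks among random conductances, and where the idea of stopping is traced to Dvoretzky. In discrete time, Wasserstein bounds for stochastic approximation are derived from Gaussian approximation of the noise in \cite{KS26,FKS26,ZX26}. In particular, Zhang and Xie \cite{ZX26} use Stein couplings to reach the sharp rate $n^{-1/2}$ for large harmonic step sizes. They assume a uniformly ergodic chain, globally Lipschitz updates and a moment bound on the error, so their result does not cover the present setting. None of these results is used as an input here.

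Section \ref{S:Setup} contains the assumptions and the main result, Theorem \ref{T:Main}. Section \ref{S:Proof} deduces it from Propositions \ref{P:Remainder} and \ref{P:Bracket}, and Section \ref{S:Example} gives an example. The two propositions are established in Section \ref{S:Bounds}. Section \ref{S:Aux} proves two standard lemmas, on moments and on the Poisson equation.

\subsection*{Notation and conventions}
Subscripts $x$ and $\theta$ indicate partial derivatives, $\|\cdot\|_p$ is the norm of $L^p(\Omega)$, and $K$ is a finite constant, independent of time, that may differ at each occurrence. The Wasserstein distance $d_W(U,V)$ is the supremum of $|\BE\varphi(U)-\BE\varphi(V)|$ over $1$-Lipschitz $\varphi$; thus $d_W(U,V)\le\|U-V\|_1$. We write $\PP$ for the class of continuous functions of $(x,\theta)$ with at most polynomial growth.

On a time interval $[t_0,\infty)$ with $t_0>0$, the symbol $\OO(t^a)$ stands for a progressively measurable process $\xi$ such that $\sup_t t^{-a}\|\xi_t\|_p<\infty$ for \emph{every} $p<\infty$. H\"older's inequality gives $\OO(t^a)\OO(t^b)=\OO(t^{a+b})$.

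We need the following form of Gronwall's inequality. If $V\ge0$ is an It\^o process whose drift is at most $-a_tV_t+b_t$, with $a$ continuous and deterministic, then
\begin{equation}\label{E:Gronwall}
e^{A_t}\,\BE V_t\le\BE V_{t_0}+\int_{t_0}^te^{A_s}\,\BE|b_s|\,ds,\qquad A_t\triangleq\int_{t_0}^ta_s\,ds.
\end{equation}
To see this, apply It\^o's formula to $e^{A_t}V_t$, localize the stochastic integral and use Fatou's lemma.

\section{Problem Statement, Assumptions and Main Result}\label{S:Setup}

Fix the learning rate $\alpha_t\triangleq C_\alpha/(C_0+t)$, where $C_\alpha,C_0>0$. The {\sc sgdct} algorithm is
\begin{equation}\label{E:theta}
\begin{aligned}
d\theta_t&=\alpha_t\sigma^{-2}f_\theta(X_t,\theta_t)\,[dX_t-f(X_t,\theta_t)\,dt]\\
&=-\alpha_tg_\theta(X_t,\theta_t)\,dt+\alpha_t\sigma^{-1}f_\theta(X_t,\theta_t)\,dW_t.
\end{aligned}
\end{equation}
We keep the following part of the setting of \cite{BDS26}; see Remark \ref{R:Assumptions}.

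\begin{assumption}[Ergodicity]\label{A:Erg}
The drift $f^*$ is $\mathscr C^1$, has at most polynomial growth, and satisfies $f^*_x\le-C^*$ for a constant $C^*>0$.
\end{assumption}

\begin{assumption}[Well posedness]\label{A:Well}
The system \eqref{E:X}, \eqref{E:theta} has a unique strong solution, and $X_0$, $\theta_0$ have moments of all orders.
\end{assumption}

\begin{assumption}[Stability]\label{A:Stab}
There are $\gamma,R>0$ such that $\theta g_\theta(x,\theta)\ge\gamma\theta^2$ whenever $x\in\BR$ and $|\theta|\ge R$.
\end{assumption}

\begin{assumption}[Growth and convexity]\label{A:Growth}
For $0\le i\le3$, the function $\partial_\theta^if$ is continuous and $|\partial_\theta^if(x,\theta)|\le K(1+|x|^q+|\theta|^{\max\{2-i,0\}})$ for some $q>0$. Moreover, $\bar g_{\theta\theta}\ge C_{\bar g}$ for a constant $C_{\bar g}>0$.
\end{assumption}

The generator of $X$ is $\LL\triangleq f^*\partial_x+\frac{\sigma^2}2\partial_x^2$. The density of $\mu$ is $\pi(x)\propto\exp(2\sigma^{-2}\int_0^xf^*(y)\,dy)$, which has moments of all orders by Assumption \ref{A:Erg}. For $i\le3$ we have $\partial_\theta^ig\in\PP$, and hence $\partial_\theta^i\bar g=\int\partial_\theta^ig\,d\mu\in\PP$. The next two lemmas are proved in Section \ref{S:Aux}, under Assumptions \ref{A:Erg}--\ref{A:Growth}.

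\begin{lemma}[Moments]\label{L:Moments}
For every $p<\infty$, $\sup_t(\|X_t\|_p+\|\theta_t\|_p)<\infty$.
\end{lemma}

\begin{lemma}[Poisson equation]\label{L:Poisson}
Suppose that $H,H_\theta,H_{\theta\theta}\in\PP$ and $\int H(x,\theta)\,\mu(dx)=0$ for all $\theta$. Then $\LL\Phi=H$ has a solution $\Phi\in\mathscr C^2(\BR^2)$ whose partial derivatives of orders $0,1,2$ belong to $\PP$. All solutions of polynomial growth have the same derivative $\Phi_x$.
\end{lemma}

Let $\Psi$ be such a solution of $\LL\Psi=\bar g_\theta-g_\theta$, and define
\begin{equation*}
h\triangleq(\sigma^{-1}f_\theta-\sigma\Psi_x)^2,\qquad \bar h(\theta)\triangleq\int_\BR h(x,\theta)\,\mu(dx),\qquad \lambda\triangleq C_\alpha\bar g_{\theta\theta}(\theta^*)\ge C_\alpha C_{\bar g}.
\end{equation*}
For $\lambda>\frac12$, the limiting variance of \cite[(2.4)]{BDS26} is
\begin{equation}\label{E:Sigma}
\bar\Sigma\triangleq C_\alpha^2\int_0^\infty e^{-(2\lambda-1)s}\,\bar h(\theta^*)\,ds=\frac{C_\alpha^2\,\bar h(\theta^*)}{2\lambda-1}.
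\end{equation}

\begin{theorem}[Quantitative {\sc clt}]\label{T:Main}
Suppose that Assumptions \ref{A:Erg}--\ref{A:Growth} hold and that $C_\alpha C_{\bar g}>\frac12$. Let $N\sim\mathscr N(0,\bar\Sigma)$. There is a constant $K$ such that, for all $t\ge2$,
\[
d_W(\mathsf F_t,N)\le
\begin{cases}
K\,t^{-1/4}, & \lambda>\frac34,\\[2pt]
K\,t^{-1/4}\sqrt{\log t}, & \lambda=\frac34,\\[2pt]
K\,t^{-(\lambda-1/2)}, & \frac12<\lambda<\frac34.
\end{cases}
\]
In particular, since $\lambda\ge C_\alpha C_{\bar g}$, for every $c\in(\frac12,C_\alpha C_{\bar g}]$ we have
\begin{equation}\label{E:BDS}
d_W(\mathsf F_t,N)\le
\begin{cases}
K\,t^{-1/4}\log t, & c\ge\frac34,\\[2pt]
K\,t^{-(c-1/2)}, & \frac12<c<\frac34.
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}[Comments on the assumptions]\label{R:Assumptions}
Assumptions \ref{A:Erg}--\ref{A:Growth} are taken from \cite[Assumptions 2.1--2.4]{BDS26}. We have spelled out three things that are in force throughout that paper: continuity of the derivatives of $f$, moments of the initial data (see Remark 2.13 there), and polynomial growth of $f^*$ (which follows from the H\"older continuity of $f^*_x$ in Assumption 2.2 there). We do not use the modulus of continuity in \cite[Assumption 2.3(2)]{BDS26}, the condition on $K^*_{g_{\theta\theta}}$ in \cite[Assumption 2.7]{BDS26}, or any $x$-derivative of $f$. The case $\bar\Sigma=0$ is allowed.
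\end{remark}

\begin{remark}[Comments on the normalization of $\sigma$]\label{R:sigma}
The conclusion of \cite[Theorem 2.8]{BDS26} is \eqref{E:BDS} with $c=C_\alpha C_{\bar g}\sigma^{-2}>\frac12$, and the proof there is written for $\sigma=1$. Theorem \ref{T:Main} contains this statement verbatim for $\sigma\ge1$. It contains it for every $\sigma>0$ if the constant $C_{\bar g}$ in that formula is read as the convexity constant of the unweighted loss $\sigma^2\bar g$. For $\sigma<1$ the literal reading counts the factor $\sigma^{-2}$ twice, since $g$ already includes it, and Section \ref{S:Example} shows that the bound then fails.
\end{remark}

\section{Proof of the Main Result: Theorem \ref{T:Main}}\label{S:Proof}

The Gaussian law enters only through the following inequality (compare \cite[Theorem 3.2]{Mou14}).

\begin{proposition}\label{P:Stop}
Fix $t\ge t_0$ and a number $v\ge0$. If $M_t=\int_{t_0}^tm_s\,dW_s$ and $\langle M\rangle_t=\int_{t_0}^tm_s^2\,ds$ is integrable, then
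\[
d_W\big(M_t,\mathscr N(0,v)\big)\le\big(\BE|\langle M\rangle_t-v|\big)^{1/2}.
\]
\end{proposition}

\begin{proof}
Set $m_s=1$ for $s>t$. Then $T\triangleq\inf\{s\ge t_0:\langle M\rangle_s\ge v\}$ is a stopping time with $T\le t+v$ and $\langle M\rangle_T=v$. For $u\in\BR$, the local martingale $\exp(iuM_s+\frac12u^2\langle M\rangle_s)$ is bounded up to time $T$. Hence $\BE e^{iuM_T}=e^{-u^2v/2}$, that is, $M_T\sim\mathscr N(0,v)$. By It\^o's isometry,
\[
\BE(M_t-M_T)^2=\BE\int_{t\wedge T}^{t\vee T}m_s^2\,ds=\BE|\langle M\rangle_t-v|.\qedhere
\]
\end{proof}

We now construct the martingale. Here and in Sections \ref{S:Bounds} and \ref{S:Aux} we shift the clock by $C_0$, so that the processes start at $t_0\triangleq C_0$ and $\alpha_t=C_\alpha/t$. Functions written without arguments are evaluated at $(X_t,\theta_t)$. By Lemma \ref{L:Moments}, every function in $\PP$ then gives an $\OO(1)$ process. Define the error and its corrected version by
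\[
Y_t\triangleq\theta_t-\theta^*,\qquad Z_t\triangleq Y_t-\alpha_t\Psi(X_t,\theta_t)=Y_t+\OO(t^{-1}).
\]
It\^o's formula gives
\[
d\Psi=\Big[\LL\Psi+\alpha_t(f_\theta\Psi_{x\theta}-g_\theta\Psi_\theta)+\frac{\alpha_t^2}{2\sigma^2}f_\theta^2\Psi_{\theta\theta}\Big]dt+\Big[\sigma\Psi_x+\frac{\alpha_t}\sigma f_\theta\Psi_\theta\Big]dW_t.
\]
The first bracket is $\bar g_\theta-g_\theta+\OO(t^{-1})$ and the second is $\sigma\Psi_x+\OO(t^{-1})$. Subtracting $d(\alpha_t\Psi)=\alpha_t\,d\Psi+\OO(t^{-2})\,dt$ from \eqref{E:theta} therefore replaces $g_\theta$ by its average:
\begin{equation}\label{E:Z}
dZ_t=\big[-\alpha_t\bar g_\theta(\theta_t)+\OO(t^{-2})\big]dt+\alpha_t\beta_t\,dW_t,\qquad \beta_t=\sigma^{-1}f_\theta-\sigma\Psi_x+\OO(t^{-1}).
\end{equation}
The martingale, and the scale against which all errors are measured, are
\begin{equation}\label{E:M}
M_t\triangleq C_\alpha\int_{t_0}^ts^{\lambda-1}\beta_s\,dW_s,\qquad \rho_t\triangleq\Big(1+\int_{t_0}^ts^{2\lambda-5/2}\,ds\Big)^{1/2}.
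\end{equation}

\begin{proof}[Proof of Theorem \ref{T:Main}]
Propositions \ref{P:Remainder} and \ref{P:Bracket} below state that
\[
\BE|t^\lambda Y_t-M_t|\le K\rho_t,\qquad \BE|\langle M\rangle_t-\bar\Sigma t^{2\lambda-1}|\le K\rho_t^2.
\]
The triangle inequality and Proposition \ref{P:Stop}, with $v=\bar\Sigma t^{2\lambda-1}$, give $d_W(t^\lambda Y_t,t^{\lambda-1/2}N)\le K\rho_t$. Dividing by $t^{\lambda-1/2}$, we obtain
\[
d_W(\sqrt t\,Y_t,N)\le K\,t^{1/2-\lambda}\rho_t.
\]
For $t\ge t_0+2$, the quantity $\rho_t$ is at most $Kt^{\lambda-3/4}$, $K\sqrt{\log t}$ or $K$, according as $\lambda>\frac34$, $\lambda=\frac34$ or $\lambda<\frac34$. This gives the three rates. Finally, the variable in the theorem is $\mathsf F_t=\sqrt t\,Y_{C_0+t}$. Its $L^1$ distance from $\sqrt{C_0+t}\,Y_{C_0+t}$ is at most $Kt^{-1/2}$ by Lemma \ref{L:Moments}, which is of smaller order than each rate.
\end{proof}

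\section{An Example}\label{S:Example}

As in discrete time \cite{ZX26}, the slow rate reflects the memory of the initial condition. Take $f^*(x)=-x$, $f(x,\theta)=\theta-x$, $X_0=0$ and $\theta_0=1$. Then $g=\bar g=\theta^2/(2\sigma^2)$, so $\theta^*=0$, $C_{\bar g}=\sigma^{-2}$ and $\lambda=C_\alpha C_{\bar g}$. Choose $C_\alpha$ so that $\frac12<\lambda<\frac34$. In the original clock, \eqref{E:theta} reads $d\theta_t=-\lambda(C_0+t)^{-1}\theta_t\,dt+\alpha_t\sigma^{-1}dW_t$, and so
\[
d_W(\mathsf F_t,N)\ge|\BE\mathsf F_t|=\sqrt t\,\Big(\frac{C_0}{C_0+t}\Big)^\lambda\sim C_0^\lambda\,t^{-(\lambda-1/2)}.
\]
Thus the third rate in Theorem \ref{T:Main} cannot be improved; we make no such claim for the other two. When $\sigma<1$, this example satisfies all the hypotheses of \cite[Theorem 2.8]{BDS26} but violates \eqref{E:BDS} with $c=\lambda\sigma^{-2}>\lambda$, as announced in Remark \ref{R:sigma}.

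\section{Bounds Associated with the Remainder and the Quadratic Variation}\label{S:Bounds}

The hypotheses of Theorem \ref{T:Main} are in force in this section. Writing $s^{2\lambda-3/2}$ as its value at $t_0$ plus the integral of its derivative, we see from \eqref{E:M} that
\begin{equation}\label{E:rho}
s^{\lambda-3/4}\le K\rho_t,\qquad t_0\le s\le t.
\end{equation}
Both bounds rely on \eqref{E:rho} and on the mean-square rate of \cite{SS20}. We prove the latter, because we need it in the whole range $C_\alpha C_{\bar g}>\frac12$.

\begin{lemma}\label{L:L2}
For $t\ge t_0$, we have $\|Y_t\|_2\le Kt^{-1/2}$.
\end{lemma}

\begin{proof}
Let $c=C_\alpha C_{\bar g}$. Convexity gives $Y_t\,\bar g_\theta(\theta_t)\ge C_{\bar g}Y_t^2$. By \eqref{E:Z} and $Z_t=Y_t+\OO(t^{-1})$, the drift of $Z_t^2$ is
\[
-2\alpha_tY_t\,\bar g_\theta(\theta_t)+\OO(t^{-2})\le-\frac{2c}tY_t^2+\OO(t^{-2})=-\frac{2c}tZ_t^2+\OO(t^{-2}).
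\]
As $2c>1$, inequality \eqref{E:Gronwall} yields $t^{2c}\,\BE Z_t^2\le K+K\int_{t_0}^ts^{2c-2}\,ds\le Kt^{2c-1}$. Hence $\|Y_t\|_2\le\|Z_t\|_2+Kt^{-1}\le Kt^{-1/2}$.
\end{proof}

\subsection{Bound for the remainder}

\begin{proposition}\label{P:Remainder}
For $t\ge t_0$, we have $\BE|t^\lambda Y_t-M_t|\le K\rho_t$.
\end{proposition}

\begin{proof}
Since $\bar g_\theta(\theta^*)=0$ and $\bar g_{\theta\theta\theta}\in\PP$, Taylor's formula gives
\[
\alpha_t\bar g_\theta(\theta_t)=\frac\lambda tY_t+Y_t^2\,\OO(t^{-1})=\frac\lambda tZ_t+Y_t^2\,\OO(t^{-1})+\OO(t^{-2}).
\]
Inserting this in \eqref{E:Z}, we find
\begin{equation}\label{E:Lin}
d(t^\lambda Z_t)=dM_t+\big[Y_t^2\,\OO(t^{\lambda-1})+\OO(t^{\lambda-2})\big]dt.
\end{equation}
If $\xi_t=\OO(1)$, then H\"older's inequality and Lemmas \ref{L:Moments} and \ref{L:L2} give
\[
\BE|Y_t^2\xi_t|\le\|Y_t\|_2^{7/4}\,\big\||Y_t|^{1/4}\xi_t\big\|_8\le Kt^{-7/8}.
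\]
So the bracket in \eqref{E:Lin} has $L^1$ norm at most $Kt^{\lambda-15/8}$. Integrating, and using $Y_t-Z_t=\OO(t^{-1})$ and then \eqref{E:rho}, we conclude that
\[
\BE|t^\lambda Y_t-M_t|\le Kt^{\lambda-1}+t_0^\lambda\,\BE|Z_{t_0}|+K\int_{t_0}^ts^{\lambda-3/4}\,s^{-9/8}\,ds\le K\rho_t.\qedhere
\]
\end{proof}

\subsection{Bound for the quadratic variation}

\begin{proposition}\label{P:Bracket}
For $t\ge t_0$, we have $\BE|\langle M\rangle_t-\bar\Sigma t^{2\lambda-1}|\le K\rho_t^2$.
\end{proposition}

\begin{proof}
Let $H(x)\triangleq h(x,\theta^*)-\bar h(\theta^*)$. By \eqref{E:Sigma} and \eqref{E:M},
\[
\langle M\rangle_t-\bar\Sigma t^{2\lambda-1}=-\bar\Sigma t_0^{2\lambda-1}+C_\alpha^2\int_{t_0}^ts^{2\lambda-2}\big[\beta_s^2-h(X_s,\theta^*)\big]ds+C_\alpha^2\int_{t_0}^ts^{2\lambda-2}H(X_s)\,ds.
\]
The first term is a constant. For the second, \eqref{E:Z} gives $\beta_s^2=h(X_s,\theta_s)+\OO(s^{-1})$. As $h_\theta\in\PP$, the bracket equals $Y_s\,\OO(1)+\OO(s^{-1})$, and its $L^1$ norm is at most $Ks^{-1/2}$ by Lemma \ref{L:L2}. The second term therefore has $L^1$ norm at most $K\int_{t_0}^ts^{2\lambda-5/2}\,ds\le K\rho_t^2$.

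For the third term, take $\Upsilon=\Upsilon(x)$ from Lemma \ref{L:Poisson} with $\LL\Upsilon=H$. By It\^o's formula,
\begin{align*}
\int_{t_0}^ts^{2\lambda-2}H(X_s)\,ds&=\Big[s^{2\lambda-2}\Upsilon(X_s)\Big]_{t_0}^t-(2\lambda-2)\int_{t_0}^ts^{2\lambda-3}\Upsilon(X_s)\,ds\\
&\qquad-\sigma\int_{t_0}^ts^{2\lambda-2}\Upsilon_x(X_s)\,dW_s.
\end{align*}
Here $\Upsilon(X_s)$ and $\Upsilon_x(X_s)$ are $\OO(1)$. The first two terms on the right are thus bounded in $L^1$ by $K\rho_t^2$, by \eqref{E:rho} and \eqref{E:M} respectively. Again by \eqref{E:rho}, the stochastic integral has second moment at most
\[
K\int_{t_0}^ts^{2\lambda-3/2}\,s^{2\lambda-5/2}\,ds\le K\rho_t^4.\qedhere
\]
\end{proof}

\section{Proofs of Auxiliary Results}\label{S:Aux}

\begin{proof}[Proof of Lemma \ref{L:Moments}]
Let $p\ge2$ be even. Assumption \ref{A:Erg} gives $xf^*(x)\le xf^*(0)-C^*x^2$, so $\LL x^p\le-C^*x^p+K$. By \eqref{E:Gronwall}, $\sup_t\BE X_t^p<\infty$.

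Next, use Assumption \ref{A:Stab} for $|\theta|\ge R$, the fact that $g_\theta\in\PP$ for $|\theta|<R$, and Assumption \ref{A:Growth}. For some $k$ and all $(x,\theta)$, they give
\[
-\theta g_\theta\le-\gamma\theta^2+K(1+|x|)^k,\qquad f_\theta^2\le K\theta^2+K(1+|x|)^k.
\]
By Young's inequality, the drift of $\theta_t^p$ is therefore
\[
p\alpha_t\theta_t^{p-2}\Big[-\theta_tg_\theta+\frac{p-1}{2\sigma^2}\alpha_tf_\theta^2\Big]\le-(\gamma\alpha_t-K\alpha_t^2)\,\theta_t^p+K\alpha_t(1+|X_t|)^{kp/2}.
\]
Apply \eqref{E:Gronwall} with $a_t=\gamma\alpha_t-K\alpha_t^2$. Since $\alpha^2$ is integrable, $e^{A_t}$ lies between two positive multiples of $t^{\gamma C_\alpha}$. Thus $t^{\gamma C_\alpha}\BE\theta_t^p\le K+K\int_{t_0}^ts^{\gamma C_\alpha-1}\,ds\le Kt^{\gamma C_\alpha}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:Poisson}]
We have $\LL\Phi=\sigma^2(\pi\Phi_x)_x/(2\pi(x))$. A solution is therefore given by $\Phi(0,\theta)=0$ and
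\[
\Phi_x(x,\theta)=\frac2{\sigma^2\pi(x)}\int_{-\infty}^xH(y,\theta)\pi(y)\,dy=-\frac2{\sigma^2\pi(x)}\int_x^\infty H(y,\theta)\pi(y)\,dy.
\]
The two expressions agree because $H$ is centered, and both may be differentiated twice in $\theta$ under the integral sign. Let $x_0$ be the zero of $f^*$. If $u(x-x_0)\ge0$, then $uf^*(x)\le0$, and Assumption \ref{A:Erg} gives
\[
\frac{\pi(x+u)}{\pi(x)}\le\exp\Big(\frac{2uf^*(x)-C^*u^2}{\sigma^2}\Big)\le e^{-C^*u^2/\sigma^2}.
\]
Using the first expression for $x\le x_0$ and the second for $x\ge x_0$, we get
\[
|\partial_\theta^j\Phi_x(x,\theta)|\le\frac2{\sigma^2}\int_\BR|\partial_\theta^jH(x+u,\theta)|\,e^{-C^*u^2/\sigma^2}\,du,\qquad j=0,1,2.
\]
So $\partial_\theta^j\Phi_x\in\PP$, and integration in $x$ gives $\partial_\theta^j\Phi\in\PP$. Also $\Phi_{xx}=2\sigma^{-2}(H-f^*\Phi_x)\in\PP$. Finally, for fixed $\theta$, the $x$-derivatives of two solutions differ by a multiple of $1/\pi(x)$, and polynomial growth of the solutions forces this multiple to vanish.
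\end{proof}

\end{document}
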